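# The exact complexity of an inexact Levenberg–Marquardt method on bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of ILMQR, the nonmonotone inexact Levenberg–Marquardt method of Symoens, Rahimi, and Ahookhosh, under their assumptions of a Lipschitz Jacobian and a bounded level set. The bound announced for finding an $\epsilon$-stationary point is $\mathcal O(\epsilon^{-2})$, while the bound proved is $\mathcal O(\epsilon^{-2-\eta})$, where $\eta>0$ is the exponent in the regularization parameter. If the weight of the residual norm in this parameter is bounded away from zero, we show that the exact order is $\epsilon^{-1}$ for one unknown, $\epsilon^{-2}/\log^2(1/\epsilon)$ for two, and $\epsilon^{-2}$ for three or more. If the weight may vary down to zero, each order is multiplied by exactly $\log(1/\epsilon)$, so the announced bound then fails from dimension three on. The planar order comes from a sharp quantitative Sard theorem. The matching examples depend on $\epsilon$, have uniformly bounded problem constants, and lead the iterates along a Peano curve with gaps.

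**Keywords:** Nonlinear equations, Inexact Levenberg–Marquardt method, Complexity analysis, Lower bounds, Near-critical values.

**Mathematics Subject Classification:** 65K05, 90C30, 90C60, 58K05.

## 1 Introduction

Let $F:\mathbb R^m\to\mathbb R^n$ be continuously differentiable, and suppose that the system $F(x)=0$ has a solution. Levenberg–Marquardt (LM) methods approach it through the merit function $\psi(x):=\frac12\|F(x)\|^2$. Writing $\nabla F$ for the transposed Jacobian and $g_k:=\nabla\psi(x_k)=\nabla F(x_k)F(x_k)$, they obtain a direction from
$$\big(\nabla F(x_k)\nabla F(x_k)^T+\mu_kI\big)d=-g_k .$$
Ahookhosh, Aragón Artacho, Fleming, and Vuong [1] introduced the adaptive parameter
$$\mu_k:=\xi_k\|F(x_k)\|^\eta+\omega_k\|g_k\|^\eta, \tag{1.1}$$
whose weights may be chosen freely in prescribed intervals. It was combined with nonmonotone globalization in [2]. Symoens, Rahimi, and Ahookhosh [13] then allowed inexact solves and called the resulting method ILMQR.

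For other choices of $\mu_k$, it is known that $\mathcal O(\epsilon^{-2})$ iterations yield $\|g_k\|\le\epsilon$, in some cases up to a logarithmic factor; see, e.g., [5, 14]. The abstract of [13] announces this order for ILMQR. However, the estimate in [13, Section 4] contains a quantity $\tilde\beta$ proportional to $\epsilon^{-\eta}$. It therefore gives $\mathcal O(\epsilon^{-2-\eta})$ iterations and $\mathcal O(\epsilon^{-2-\eta}\log(1/\epsilon))$ function evaluations.

The standard lower bounds do not identify the correct order, because [13] assumes a bounded level set and its constants depend on the radius of that set. In the examples of Cartis, Gould, and Toint [7], the iterates travel arbitrarily far. In those of [6, 8], the dimension grows as $\epsilon\to0$. The $o(\epsilon^{-2})$ estimates of [9] concern one fixed function and are not uniform over a class. Oracle bounds, such as [10] in the plane and [17] for nonlinear systems, address the best possible algorithm rather than a given one.

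### 1.1 Motivating question: slow descent in a bounded set

A slow run consists of steps of length about $\epsilon$, each lowering $\psi$ by about $\epsilon^2$. Two such iterates at distance $r$ have values differing by $\mathcal O(\epsilon r+r^2)$. Hence the $i$th and $j$th iterates must be at distance at least of order $\epsilon\sqrt{|i-j|}$. The question is how long a path with this property can be if it has to fit in a bounded subset of $\mathbb R^m$. The answer turns out to be
$$\Phi_m(\epsilon):=\begin{cases}\epsilon^{-1}& m=1,\\ \epsilon^{-2}/\log^2(1/\epsilon)& m=2,\\ \epsilon^{-2}& m\ge3.\end{cases}$$

This question is related to Sard's theorem. Yomdin's estimate for near-critical values [16] has order $\epsilon^{-2}$ for planar functions with Lipschitz gradient. Bates [4] proved that the critical values of such functions form a null set. We need a sharp rate in this borderline case, which we have not found in the literature. In the opposite direction, we build on Whitney's idea of a function that varies along a curve of critical points [15]; see also Assouad's snowflake embeddings [3]. Prescribing a run first and interpolating afterwards is the technique of [7, 8].

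### 1.2 Contributions

Throughout, the Jacobian is Lipschitz and the initial level set is bounded.

**(i) A sharp count of near-critical values.** A function with 1-Lipschitz gradient on the unit cube takes at most $\mathcal O(\Phi_m(\gamma))$ values that are $\gamma^2$ apart at points where its gradient has norm at most $\gamma$. This order is attained. The main case is $m=2$.

**(ii) Upper bounds for ILMQR.** The method needs $\mathcal O(\Phi_m(\epsilon)\log(1/\epsilon))$ iterations and function evaluations. The logarithm disappears if the weights $\xi_k$ are nonincreasing or have a positive lower bound $\xi_{\min}$.

**(iii) Matching lower bounds.** Both estimates are attained with exact linear solves, for every admissible choice of the parameters, once the bound on the problem constants is large enough. The worst case over problems and admissible weights has the following order.

| | $m=1$ | $m=2$ | $m\ge3$ |
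|---|---|---|---|
| $\xi_{\min}>0$ | $\epsilon^{-1}$ | $\epsilon^{-2}/\log^2(1/\epsilon)$ | $\epsilon^{-2}$ |
| $\xi_{\min}=0$ | $\epsilon^{-1}\log(1/\epsilon)$ | $\epsilon^{-2}/\log(1/\epsilon)$ | $\epsilon^{-2}\log(1/\epsilon)$ |

The first row is also the exact complexity of steepest descent with Armijo backtracking on bounded level sets.

### 1.3 Organization

Section 2 states the method and the assumptions. Section 3 counts near-critical values, and Section 4 derives the upper bounds. Section 5 constructs the slow examples, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $|X|$ is the cardinality of $X$. We write $F_k:=F(x_k)$, $\psi_k:=\psi(x_k)$, and $q_k(d):=\frac12\|\nabla F(x_k)^Td+F_k\|^2$. The method of [13] reads as follows.

> **Algorithm ILMQR**
>
> **Input:** $x_0$; $\xi_{\max}>\xi_{\min}\ge0$ and $\omega_{\max}>\omega_{\min}\ge0$ with $\xi_{\min}+\omega_{\min}>0$; $\mu_{\min},\eta>0$; $0\le\theta_{\min}\le\theta_{\max}<1$; $0<\varrho_1<\varrho_2<1$; $0<\nu_2<1<\nu_1$; $0<\tau<\min\{\frac12,\frac{1-\varrho_1}{1+\varrho_1}\}$.
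>
> Set $\bar\lambda_0=1$ and $D_0=\psi_0$. For $k=0,1,\dots$:
>
> 1. Choose $\xi_k\in[\xi_{\min},\xi_{\max}]$, $\omega_k\in[\omega_{\min},\omega_{\max}]$, and $\theta_k\in[\theta_{\min},\theta_{\max}]$. Compute $\mu_k$ by (1.1).
> 2. For $s=0,1,\dots$, set $\bar\mu=\max\{\mu_{\min},\nu_1^s\bar\lambda_k\mu_k\}$ and find $d$ with
> $$\big\|(\nabla F(x_k)\nabla F(x_k)^T+\bar\mu I)d+g_k\big\|\le\tau\bar\mu\|d\|. \tag{2.1}$$
> Stop at the first $s$ for which $\bar\rho:=\dfrac{D_k-\psi(x_k+d)}{q_k(0)-q_k(d)}\ge\varrho_1$. Denote the accepted quantities by $s_k,\bar\mu_k,d_k,\bar\rho_k$, and put $\lambda_k=\nu_1^{s_k}\bar\lambda_k$.
> 3. Set $x_{k+1}=x_k+d_k$ and $D_{k+1}=(1-\theta_k)\psi_{k+1}+\theta_kD_k$.
> 4. Set $\bar\lambda_{k+1}=\max\{1,\nu_2\lambda_k\}$ if $\bar\rho_k\ge\varrho_2$, and $\bar\lambda_{k+1}=\lambda_k$ otherwise.

Let $N_i(\epsilon)$ be the first index $k$ with $\|g_k\|\le\epsilon$, and let $N_f(\epsilon)\ge N_i(\epsilon)$ be the number of evaluations of $F$ up to that point. We use the global assumptions of [13], with a single bound $M$ for all problem constants.

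**Assumption 2.1.** The system $F(x)=0$ has a solution, $\|F(x_0)\|\le M$, $\|\nabla F(x_0)\|\le M$, and:

**(A1)** $\nabla F$ is $M$-Lipschitz on $\mathbb R^m$;

**(A2)** the level set $\Lambda(x_0):=\{x:\psi(x)\le\psi_0\}$ is contained in $\mathbb B(x_0,M)$.

The positive constants $c,C$ may change from line to line. They depend only on $m$, the parameters of the method, and, in the upper bounds, $M$. We write $a\asymp b$ for $cb\le a\le Cb$.

The examples rely on Whitney's extension theorem in the following form [12, Chapter VI, Theorem 4].

**Fact 2.2.** *Let $S\subset\mathbb R^m$ be finite. Suppose that the data $(f_z,G_z)\in\mathbb R\times\mathbb R^m$, $z\in S$, satisfy $|f_z|\le A$, $\|G_z\|\le A$, and*
$$\|G_z-G_{z'}\|\le A\|z-z'\|,\qquad |f_z-f_{z'}-G_{z'}^T(z-z')|\le A\|z-z'\|^2 \tag{2.2}$$
*for all $z,z'\in S$. Then there is $f:\mathbb R^m\to\mathbb R$ with $f(z)=f_z$ and $\nabla f(z)=G_z$ on $S$ such that $|f|$, $\|\nabla f\|$, and the Lipschitz constant of $\nabla f$ are at most $C_mA$.*

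## 3 Near-critical values of functions with Lipschitz gradient

The following theorem accounts for the role of the dimension. In the plane, separating many values forces the gradient to be of intermediate size on a definite area at each of logarithmically many scales. These areas have to share the unit square.

**Theorem 3.1 (Quantitative Sard theorem).** *Let $\varphi$ have a 1-Lipschitz gradient on $[0,1]^m$, and let $\gamma\in(0,\frac12]$. Suppose that $X\subset[0,1]^m$ satisfies*
$$\|\nabla\varphi(x)\|\le\gamma,\qquad|\varphi(x)-\varphi(y)|\ge\gamma^2\qquad\text{for all }x\in X\text{ and }y\in X\setminus\{x\}.$$
*Then $|X|\le C_m\Phi_m(\gamma)$.*

*Proof.* On a subcube $Q$ of side $\ell$ that meets $X$, the gradient has norm at most $\gamma+\sqrt m\,\ell$. Bounding the oscillation of $\varphi$ on $Q$ gives
$$|X\cap Q|\le1+(\gamma+\sqrt m\,\ell)\sqrt m\,\ell/\gamma^2. \tag{3.1}$$
Taking $\ell=1$ settles $m\ge3$. Covering $[0,1]$ by intervals of length $\gamma$ settles $m=1$.

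Let $m=2$, and choose $J\ge1$ with $2^{-J-1}<\gamma\le2^{-J}$. For $0\le i\le J$, partition the unit square into dyadic squares of side $2^{i-J}$, called squares of level $i$. Define the *density* of a square $Q$ of side $\ell$ as $\gamma^2|X\cap Q|/\ell^2$, and let $v_i$ be the largest density at level $i$. By (3.1), $v_i<5$.

Choose $j\in\{1,\dots,J\}$ maximizing $j^2v_j$. Put $v:=v_j$, and let $Q_0$ be a square of level $j$ and density $v$. Since $|X|=v_J/\gamma^2\le j^2v/(J\gamma)^2$, it suffices to bound $j^2v$ by an absolute constant. We may assume $j^2v\ge1280$, so that $j>16$.

Let $K=2^\kappa$ be the power of two with $128\le K^2v<512$. Then $1<K<j$, and hence $\kappa\le j/4$. By the choice of $j$,
$$v_i\le4v\qquad\text{for } j/2\le i\le j. \tag{3.2}$$

Fix a level $i\in[3j/4,j]$, and put $\ell:=2^{i-J}$ and $b_i:=\ell/K$. Thus $b_i\ge\gamma$ is the side at level $i-\kappa\ge j/2$. Call a level-$i$ square in $Q_0$ *heavy* if its density is at least $v/2$. The average density of these squares is $v$, so by (3.2) at least one seventh of them are heavy.

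Define $u:=\|\nabla\varphi\|$, which is 1-Lipschitz, and $w_i:=u\,\mathbf 1_{\{u\le4b_i\}}$. We claim that every heavy square $Q$ satisfies
$$\int_Qw_i\ge c_0\,b_i^2\ell \tag{3.3}$$
with an absolute constant $c_0>0$.

To prove this, note that $P:=|X\cap Q|\ge v\ell^2/(2\gamma^2)\ge64b_i^2/\gamma^2$. Let $X^-$ and $X^+$ consist of the $\lceil P/3\rceil$ points of $X\cap Q$ with the lowest and the highest values, respectively. Their values are separated by at least
$$(P-1)\gamma^2/3\ge P\gamma^2/4\ge16b_i^2 .$$
Let $E^\pm$ be the union of the squares of side $b_i$ that meet $X^\pm$. By (3.2), each of these squares contains at most $4vb_i^2/\gamma^2$ points of $X$. Consequently,
$$\operatorname{area}(E^\pm)\ge P\gamma^2/(12v)\ge\ell^2/24 .$$
On $E^\pm$ we have $u\le\gamma+\sqrt2\,b_i\le3b_i$, so $\varphi$ is within $5b_i^2$ of a value taken on $X^\pm$. Therefore $\varphi(y)-\varphi(x)\ge6b_i^2$ for all $x\in E^-$ and $y\in E^+$.

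For any such pair, the line integral of $w_i$ over the segment $[x,y]$ is at least $3b_i^2$. Indeed, if $u\le4b_i$ on the whole segment, the integral is at least $\varphi(y)-\varphi(x)$. Otherwise $u$ rises from $3b_i$ to $4b_i$ along it, and hence lies between these values on a subsegment of length at least $b_i$.

We average over $x$ and $y$, as in the usual proof of the Poincaré inequality:
$$3b_i^2\Big(\frac{\ell^2}{24}\Big)^2\le\sqrt2\,\ell\int_0^1\!\!\int_Q\!\int_Qw_i\big((1-t)x+ty\big)\,dx\,dy\,dt\le4\sqrt2\,\ell^3\int_Qw_i .$$
The last step changes variables in $y$ for $t\ge\frac12$ and in $x$ for $t<\frac12$. This proves (3.3).

Summing (3.3) over the heavy squares gives
$$\int_{Q_0}\frac{w_i}{b_i}\ge\frac{c_0}{7K}\operatorname{area}(Q_0).$$
There are at least $j/4$ admissible levels $i$. Since the numbers $b_i$ double from one level to the next, $\sum_iw_i/b_i\le8$ at every point. Hence $j\le224K/c_0$, and $j^2v\le512\,(224/c_0)^2$. ∎

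The next lemma turns this count into a bound on iterations. It allows nonmonotone function values.

**Lemma 3.2.** *Let $A\ge1$, and let $\psi$ have an $A$-Lipschitz gradient on a cube of side at most $A$ containing the points $x_k$. Let $\{D_k\}$ be nonincreasing with $D_0-\inf_kD_k\le A$, and put $\Delta_k:=D_k-D_{k+1}$. If $\epsilon\in(0,\frac12]$ and every index $k$ in a set $I$ satisfies*
$$\epsilon^2\le\|\nabla\psi(x_k)\|^2\le A\Delta_k,\qquad0\le D_k-\psi(x_k)\le A\Delta_k, \tag{3.4}$$
*then $|I|\le C(A,m)\,\Phi_m(\epsilon)$.*

*Proof.* At most $4A$ indices have $\Delta_k>\frac14$. For $\gamma=2^{-t}$, $t\ge1$, let
$$I_\gamma:=\{k\in I:\gamma^2/4<\Delta_k\le\gamma^2\}.$$
The numbers $D_k$, $k\in I_\gamma$, are at least $\gamma^2/4$ apart, and $0\le D_k-\psi(x_k)\le A\gamma^2$. Keep every $p$th element of $I_\gamma$, where $p:=\lceil4(A^3+A)\rceil$. The retained values $\psi(x_k)$ are then at least $A^3\gamma^2$ apart.

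Rescale the cube to $[0,1]^m$ and divide $\psi$ by $A^3$. Theorem 3.1 applies to the retained points and gives $|I_\gamma|\le pC_m\Phi_m(\gamma)$. Finally, $I_\gamma$ is empty for $\gamma<\epsilon/\sqrt A$, and the sum of $\Phi_m(\gamma)$ over the remaining dyadic $\gamma$ is at most $C(A,m)\Phi_m(\epsilon)$. ∎

## 4 Upper complexity bounds for ILMQR

We begin with estimates for a single trial step. Assertions (a) and (b) are variants of those in [13, Section 4].

**Lemma 4.1.** *Let Assumption 2.1 hold, $x_k\in\Lambda(x_0)$, and $\bar\mu\ge\mu_{\min}$. If $d$ satisfies (2.1), then:*

*(a) $\|g_k\|/(C+2\bar\mu)\le\|d\|\le2\|g_k\|/\bar\mu$;*

*(b) $q_k(0)-q_k(d)\ge\frac12\bar\mu\|d\|^2$ and $|\psi(x_k+d)-q_k(d)|\le C\|d\|^2$;*

*(c) $\|F(x_k+d)\|\le(1+C/\bar\mu)\|F_k\|$ and $\|\nabla\psi(x_k+d)\|\le(1+C/\bar\mu)\|g_k\|$;*

*(d) $|\psi(x_k+d)-\psi_k|\le C\|g_k\|^2$.*

*Proof.* Since $\|\nabla F(x_k)\|\le M^2+M$, the matrix in (2.1) has its spectrum in $[\bar\mu,\bar\mu+C]$. Together with $\tau<\frac12$, this gives (a). In particular, $\|d\|\le C$, so $x_k$ and $x_k+d$ lie in a ball on which $F$ and $\nabla\psi$ are $C$-Lipschitz. Assertions (c) and (d) now follow from (a) and $\|g_k\|\le C\|F_k\|$.

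If $r$ denotes the residual in (2.1), then
$$q_k(0)-q_k(d)=\tfrac12\|\nabla F(x_k)^Td\|^2+\bar\mu\|d\|^2-r^Td\ge(1-\tau)\bar\mu\|d\|^2 .$$
The second part of (b) follows from $\|F(x_k+d)-F_k-\nabla F(x_k)^Td\|\le\frac M2\|d\|^2$ and $\|d\|\le C$. ∎

An accepted step satisfies $\psi_{k+1}\le D_k$. By induction, $\psi_k\le D_k\le D_0$, the sequence $\{D_k\}$ is nonincreasing, and $x_k\in\Lambda(x_0)$. Lemma 4.1(b) therefore gives $\bar\rho\ge1-C/\bar\mu$ for every trial. Thus we can fix a constant $\mu^+\ge\mu_{\min}$ such that $\mu_k\le\mu^+$ for all $k$, and every trial with $\bar\mu\ge\mu^+$ satisfies
$$\bar\rho\ge\varrho_2,\qquad\|F(x_k+d)\|^\eta\le\nu_2^{-1}\|F_k\|^\eta,\qquad\|\nabla\psi(x_k+d)\|^\eta\le\nu_2^{-1}\|g_k\|^\eta. \tag{4.1}$$
In particular, the inner loop terminates whenever $g_k\ne0$.

We can now prove the upper bounds.

**Theorem 4.2 (Complexity of ILMQR).** *Let Assumption 2.1 hold and $\epsilon\in(0,\frac12]$. Every run of ILMQR has the following properties:*

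*(a) $N_i(\epsilon)\le N_f(\epsilon)\le C\,\Phi_m(\epsilon)\log(1/\epsilon)$.*

*(b) If there is $\zeta\ge1$ such that*
$$\xi_l\le\zeta\xi_k\qquad\text{for all }l\ge k, \tag{4.2}$$
*then $N_i(\epsilon)\le N_f(\epsilon)\le C\,\Phi_m(\epsilon)$, where $C$ also depends on $\zeta$. Condition (4.2) holds if $\xi_{\min}>0$ or $\{\xi_k\}$ is nonincreasing.*

*Proof.* We consider only indices $k<N:=N_i(\epsilon)$. For these, $\|g_k\|>\epsilon$ and $\|F_k\|\ge c\epsilon$, so $\mu_k\ge c\epsilon^\eta$.

We first show that, for any fixed $\hat\mu$,
$$\big|\{k<N:\bar\mu_k\le\hat\mu\}\big|\le C(\hat\mu)\,\Phi_m(\epsilon). \tag{4.3}$$
For such an index, the acceptance test and Lemma 4.1(a),(b) give
$$\Delta_k=(1-\theta_k)(D_k-\psi_{k+1})\ge c\|g_k\|^2 .$$
Lemma 4.1(d) then gives
$$0\le D_k-\psi_k\le(D_k-\psi_{k+1})+C\|g_k\|^2\le C\Delta_k .$$
Hence (3.4) holds, and Lemma 3.2 on the cube $x_0+[-M,M]^m$ proves (4.3).

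Call iteration $k$ *idle* if $\bar\mu_k>\nu_1\mu^+$, and *effective* otherwise. By (4.1), a rejected trial has $\bar\mu<\mu^+$, so any iteration with $s_k\ge1$ is effective. An idle iteration therefore has $s_k=0$, $\bar\lambda_k=\lambda_k>1$, and $\bar\rho_k\ge\varrho_2$. In particular, iteration $0$ is effective.

If $k$ is effective and $k+1,\dots,l$ are idle, the update of $\bar\lambda$ yields
$$1<\lambda_l\le\nu_2^{\,l-k-1}\lambda_k,\qquad\lambda_k\le\nu_1\mu^+/\mu_k\le C\epsilon^{-\eta}. \tag{4.4}$$
Thus $l-k\le C\log(1/\epsilon)$. Together with (4.3), this proves the bound on $N$ in (a).

Now assume (4.2), and keep $k,l$ as in (4.4). If $\omega_{\min}>0$, then $\omega_l\le C\omega_k$. Otherwise $\xi_{\min}>0$, and $\omega_l\|g_l\|^\eta\le C\xi_k\|F_l\|^\eta$. In both cases,
$$\mu_l\le C\big(\xi_k\|F_l\|^\eta+\omega_k\|g_l\|^\eta\big)\le C\nu_2^{-(l-k-1)}\mu_k .$$
The second inequality uses Lemma 4.1(c) at iteration $k$ and (4.1) at the subsequent ones. By (4.4), $\bar\mu_l=\lambda_l\mu_l\le C\lambda_k\mu_k\le C$. So (4.3), with a larger $\hat\mu$, counts all iterations. This proves the bound on $N$ in (b).

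It remains to count evaluations, for which we may assume $N\ge1$. Since $\bar\lambda_{k+1}\ge\nu_2\lambda_k$, we obtain from (4.4) that
$$\nu_1^{\,s_0+\dots+s_{N-1}}\,\nu_2^{\,N-1}\le\lambda_{N-1}\le C\epsilon^{-\eta}.$$
Hence $N_f(\epsilon)=1+\sum_{k<N}(1+s_k)\le C(N+\log(1/\epsilon))$, which completes the proof. ∎

## 5 Examples of slow convergence

The examples follow a lattice path with the separation described in Section 1.1. We obtain it from Peano's construction [11] by moving the subcubes apart.

**Lemma 5.1 (Peano paths with gaps).** *Let $m\in\{1,2,3\}$. For every sufficiently small $h>0$, there are $T\asymp\Phi_m(h)$ and points $p_0=0,p_1,\dots,p_T\in\mathbb Z^m\cap[0,1/h]^m$ such that $\|p_{i+1}-p_i\|=1$ and*
$$|i-j|\le C_*\|p_i-p_j\|^2\qquad\text{for all }i,j, \tag{5.1}$$
*where $C_*$ depends only on $m$.*

*Proof.* We construct paths of $T_t$ unit steps in $[0,\ell_t]^m$ from the origin to the opposite corner. For $t=0$, take $\ell_0=1$ and a monotone path of $T_0=m$ steps.

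For $t\ge1$, let $\beta_t:=\lceil3^{m(t-1)/2}\rceil$. Arrange $3^m$ cubes of side $\ell_{t-1}$ in a grid with gaps of width $\beta_t$, and index them by $\alpha\in\{0,1,2\}^m$. Visit them in serpentine order from $(0,\dots,0)$ to $(2,\dots,2)$. In this order, each move changes one coordinate $\alpha_i$ by one, and increases it exactly when $\sum_{l\ne i}\alpha_l$ is even.

In cube $\alpha$, place a copy of the previous path, reflected in every coordinate $i$ for which $\sum_{l\ne i}\alpha_l$ is odd. A move in coordinate $i$ preserves this parity for $i$ and reverses it for all other coordinates. Hence the exit corner of each copy faces the entry corner of the next across a gap. Join them by a straight connector of $\beta_t$ steps. Then
$$\ell_t=3\ell_{t-1}+2\beta_t,\qquad T_t=3^mT_{t-1}+(3^m-1)\beta_t .$$
It follows that $T_t\asymp3^{mt}\asymp\beta_t^2$ and $\ell_{t-1}\ge\beta_t/3$. Moreover, $\ell_t\asymp3^t$, $t3^t$, and $3^{3t/2}$ for $m=1,2,3$, respectively. The largest $t$ with $\ell_t\le1/h$ therefore gives $T_t\asymp\Phi_m(h)$.

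We prove (5.1) by induction, with $C_*:=\max\{1,\,9\sup_{t\ge1}T_t/\beta_t^2\}$. It is clear for $t=0$. For $t\ge1$, call the copies and connectors *pieces*. The inequality holds within each piece.

Suppose that $p_i$ and $p_j$ lie in consecutive pieces meeting at $p_k$. The connector leaves the cube along an outward normal, so
$$\|p_i-p_j\|^2\ge\|p_i-p_k\|^2+\|p_k-p_j\|^2 .$$
Thus (5.1) follows by addition.

For nonconsecutive pieces, it suffices to show that their distance is at least $\min\{\beta_t,\ell_{t-1}\}\ge\beta_t/3$. Divide each axis into five intervals, numbered $0,\dots,4$, whose lengths alternate between $\ell_{t-1}$ and $\beta_t$. The copy $\alpha$ lies in the box labelled $2\alpha$. The connector from $\alpha$ to $\alpha'$ lies in the box labelled $\alpha+\alpha'$. If two labels differ by at least two in some coordinate, the distance bound holds. The only other nonconsecutive pairs are two connectors attached to the same cube. Their projections onto that cube are opposite corners, so their distance is at least $\ell_{t-1}$. ∎

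To produce the additional logarithm when $\xi_{\min}=0$, we use one fixed sequence of weights, independent of $\epsilon$ and $F$. It is the concatenation of the blocks
$$\big(0,\underbrace{\xi_{\max},\dots,\xi_{\max}}_{\sigma_j},0\big),\qquad\sigma_j:=\Big\lfloor\frac{\eta\log j}{8\log(1/\nu_2)}\Big\rfloor,\qquad j=1,2,\dots \tag{5.2}$$
At the first zero of a block, rejected trials drive $\lambda_k$ up to order $\epsilon^{-\eta}$. The following $\sigma_j$ steps are then heavily damped.

**Theorem 5.2 (Lower bounds).** *Fix $m\ge1$ and the parameters of ILMQR. There are $M_0,c,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and all prescribed admissible sequences $\{\xi_k\},\{\omega_k\},\{\theta_k\}$, there are $F:\mathbb R^m\to\mathbb R$ and $x_0$ satisfying Assumption 2.1 with $M=M_0$ for which ILMQR with exact directions has:*

*(a) $N_i(\epsilon)\ge c\,\Phi_m(\epsilon)$;*

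*(b) $N_i(\epsilon)\ge c\,\Phi_m(\epsilon)\log(1/\epsilon)$, if $\xi_{\min}=0$ and $\{\xi_k\}$ is given by (5.2).*

*Proof.* For $m>3$, we place all points in a three-dimensional coordinate subspace. Every $o(\cdot)$ below refers to $\epsilon\to0$ and is uniform in the indices.

Fix $a\in(0,1]$ with $\xi_{\max}a^\eta\le\mu_{\min}/2$, and put $h:=20\epsilon/\mu_{\min}$. Take the path of Lemma 5.1, and let $N:=\lfloor c_1T\rfloor$ with a small constant $c_1>0$ to be fixed below.

We generate the run while assigning a value $f$ and a gradient $G$ of $F$ to each point it evaluates. At a point $x$ with data $(f,G)$, the merit gradient is $fG$ and the exact direction is
$$d=-\frac{fG}{\bar\mu+\|G\|^2}. \tag{5.3}$$
If $x+d$ receives the *model value* $f+G^Td$, then $\bar\rho\ge1$. The step is then accepted, and $\bar\lambda_{k+1}=\max\{1,\nu_2\lambda_k\}$. Every accepted point will receive its model value.

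The run consists of cycles $i=0,\dots,N-1$. Cycle $i$ starts at a point $x$ with $\|x-hp_i\|\le h/10$, whose value $f\in[a/2,a]$ is known and whose gradient is not yet assigned. Initially, $x_0=0$ and $f=a$. For a point $y$ with value $f_y$, define the gradient aimed at the next lattice point by
$$\widehat G(y):=-\frac{\mu_{\min}}{f_y}\,(hp_{i+1}-y).$$

**Short cycles.** A short cycle is a single iteration with $\bar\lambda_k=1$. Assign the gradient $\widehat G(x)$ to $x$. By the choice of $a$, we have $\mu_k\le\mu_{\min}/2+o(1)$, so $\bar\mu=\mu_{\min}$. By (5.3), the step equals $(1+o(1))(hp_{i+1}-x)$ and ends within $o(h)$ of $hp_{i+1}$. Moreover, $\|g_k\|\ge18\epsilon$ and $\bar\lambda_{k+1}=1$. For Assertion (a), all cycles are short.

**Long cycles.** For Assertion (b), we use short cycles during the first $\lceil\epsilon^{-1/2}\rceil$ blocks of (5.2). There are $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))=o(N)$ of them. Each remaining cycle occupies one whole block $j$, where $\epsilon^{-1/2}\le j\le C\epsilon^{-2}$. Hence
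$$\sigma_j\asymp\log(1/\epsilon),\qquad c\,\epsilon^{\eta/4}\le\nu_2^{\sigma_j}\le C\epsilon^{\eta/16}. \tag{5.4}$$
We maintain the bound $\bar\lambda_k\le C\epsilon^{-15\eta/16}$ at the start of each long cycle. Note that $\omega_{\min}>0$, because $\xi_{\min}=0$.

*Phase 1: one iteration with $\xi_k=0$.* Assign $G=-(2\epsilon/f)e_1$ to $x$, where $e_1$ is the first coordinate vector. Then $\|g_k\|=2\epsilon$, $\mu_k\asymp\epsilon^\eta$, and $\bar\lambda_k\mu_k=o(1)$. The first three distinct trial parameters are therefore
$$\mu_{\min},\qquad\mu'\in(\mu_{\min},\nu_1\mu_{\min}],\qquad\nu_1\mu' .$$
The trial point for $\bar\mu$ is $x+t(\bar\mu)e_1$, where
$$t(\bar\mu):=\frac{2\epsilon}{\bar\mu+\|G\|^2}\le\frac h{10}.$$
Give the first two trial points the data $(\sqrt{2D_k},0)$. They have $\bar\rho=0$ and are rejected. Give the third point, denoted by $y$, its model value. It is accepted, and
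$$\bar\lambda_{k+1}=\nu_2\nu_1\mu'/\mu_k\asymp\epsilon^{-\eta}.$$
Both $t(\nu_1\mu')$ and $t(\mu')-t(\nu_1\mu')$ are at least $ch$. Thus the rejected points are at distance at least $ch$ from $x$ and $y$, as are $x$ and $y$ from each other. Also, $0.8h\le\|hp_{i+1}-y\|\le1.2h$.

*Phase 2: $\sigma_j$ iterations with $\xi_k=\xi_{\max}$.* Give $y$ and the next $\sigma_j$ iterates the values and the gradient of the affine function
$$z\mapsto f_y+\widehat G(y)^T(z-y).$$
Every first trial is accepted, and $\bar\lambda_k$ is multiplied by $\nu_2$ at each step. In this phase, $\mu_k\ge c$ and, by (5.4), $\bar\lambda_k\ge c\epsilon^{-3\eta/4}$. The total displacement is therefore at most $C\sigma_j\epsilon^{1+3\eta/4}=o(h)$. At the end of the phase, $\bar\lambda_k\le C\epsilon^{-15\eta/16}$.

*Phase 3: one iteration with $\xi_k=0$.* Now $\bar\lambda_k\mu_k\le C\epsilon^{\eta/16}=o(1)$, so $\bar\mu=\mu_{\min}$. The step equals $(1+o(1))(hp_{i+1}-y)$ and ends within $o(h)$ of $hp_{i+1}$. Its endpoint receives the model value, and $\bar\lambda_k$ does not increase. Throughout Phases 2 and 3, $\|g_k\|\ge(16-o(1))\epsilon$.

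**Control of the values.** All assigned gradients have norm at most $Ch$, and each cycle travels a distance of at most $2h$. Hence the values at the iterates decrease by at most $Ch^2$ per cycle. Since $T\le Ch^{-2}$, a sufficiently small $c_1$ keeps them in $[a/2,a]$, as required.

Furthermore,
$$D_{k+1}-\psi_{k+1}=\theta_k(D_k-\psi_{k+1})\le\theta_{\max}(D_k-\psi_k+Ch^2),$$
so $0\le D_k-\psi_k\le Ch^2$ for all $k$. The value $\sqrt{2D_k}$ at a rejected point is therefore within $Ch^2$ of $F_k$.

Regard the final endpoint as the only point of cycle $N$, and give it gradient zero. Then any points $z,z'$ from cycles $i,i'$ satisfy
$$|f_z-f_{z'}|\le C(|i-i'|+1)h^2. \tag{5.5}$$

**Extension.** Divide the points of each long cycle into three groups: its starting point, the two rejected points, and $y$ together with the next $\sigma_j$ iterates. Every other cycle has one group, consisting of its starting point. Within a group, the data come from one affine function, so the left sides of (2.2) vanish.

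Different groups of one cycle are at distance at least $ch$. All points of cycle $i$ lie in $\mathbb B(hp_i,h/4)$. By (5.1), points from different cycles $i,i'$ are thus at distance at least
$$\tfrac h2\|p_i-p_{i'}\|\ge ch\sqrt{|i-i'|}.$$
Consequently, points in different groups satisfy
$$\|z-z'\|\ge ch\sqrt{|i-i'|+1}.$$
In particular, no point receives conflicting data. Combining this inequality with (5.5) and $\|G_z\|\le Ch$ proves (2.2), with a constant independent of $\epsilon$.

Add the point $-2e_1$ with data $(0,0)$. It is at distance at least one from all other points, so (2.2) persists. Let $\tilde f$ be the extension provided by Fact 2.2, and define
$$F(x):=\tilde f(x)+\max\{\|x\|-3,0\}^2 .$$
The added term has a 2-Lipschitz gradient and vanishes, with its gradient, at all data points. Thus $F(-2e_1)=0$ and (A1) holds. Since $\tilde f$ is uniformly bounded, (A2) holds as well. All constants are independent of $\epsilon$.

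On this function, ILMQR performs exactly the prescribed run, with $\|g_k\|>\epsilon$ at every iteration of the $N\asymp\Phi_m(\epsilon)$ cycles. This proves (a). In case (b), at least $N/2$ cycles are long, and each contains at least $c\log(1/\epsilon)$ iterations. ∎

Theorems 4.2 and 5.2 together give the table in Section 1.2.

**Corollary 5.3 (Exact worst-case order).** *Fix $m$, the parameters of ILMQR, and $M\ge M_0$. Take the suprema of $N_i(\epsilon)$ and $N_f(\epsilon)$ over all problems satisfying Assumption 2.1 and all admissible weights and directions. As $\epsilon\to0$, both suprema have order $\Phi_m(\epsilon)$ if $\xi_{\min}>0$, and $\Phi_m(\epsilon)\log(1/\epsilon)$ if $\xi_{\min}=0$. In particular, they are $\mathcal O(\epsilon^{-2})$ if and only if $\xi_{\min}>0$ or $m\le2$.*

The dependence on the dimension is not specific to LM methods, as the final result shows.

**Corollary 5.4 (Steepest descent).** *Consider steepest descent with Armijo backtracking from the unit step, on functions $\psi:\mathbb R^m\to\mathbb R$ with $M$-Lipschitz gradient and $\Lambda(x_0)\subset\mathbb B(x_0,M)$. For fixed $m$ and sufficiently large $M$, the worst-case number of iterations needed to reach $\|\nabla\psi(x_k)\|\le\epsilon$ has order $\Phi_m(\epsilon)$. Moreover, the order in Theorem 3.1 is attained.*

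*Proof.* Backtracking gives $\psi_k-\psi_{k+1}\ge c\|\nabla\psi(x_k)\|^2$, and $\psi_0-\min\psi\le M^3/2$. Lemma 3.2 with $D_k=\psi_k$ proves the upper bound.

For the lower bound, take $h=2\epsilon$. Assign the value $-ih^2$ and the gradient $h(p_i-p_{i+1})$ to $hp_i$ for $i<T$, and the data $(-Th^2,0)$ to $hp_T$. These data satisfy (2.2) by (5.1). Extend them and add $\max\{\|x\|-3,0\}^2$ as before. Each unit step lowers the function by the squared gradient norm and is accepted, so the method visits all the points $hp_i$.

Finally, divide this function by a bound $B\ge1$, independent of $\epsilon$, for the Lipschitz constant of its gradient. The points $hp_i$ then satisfy the hypotheses of Theorem 3.1 with $\gamma=h/B$. ∎

**Remark 5.5.** The lower bounds concern the stated methods and are worst-case statements over a class, so the hard function depends on $\epsilon$. In Theorem 5.2, the residual stays above $a/2$, so adding the stopping test $\|F(x_k)\|\le\epsilon$ changes nothing. Appending zero components to $F$ gives the same examples for any number $n$ of equations.

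## 6 Conclusions

Under a Lipschitz Jacobian and a bounded level set, the factor $\epsilon^{-\eta}$ in the known complexity bound for ILMQR can be replaced by $\log(1/\epsilon)$. It can be removed entirely when the weights $\xi_k$ are nonincreasing or bounded away from zero, but not for all weights that the method allows. Boundedness of the level set saves a further factor of $\epsilon^{-1}$ on the line, a factor of $\log^2(1/\epsilon)$ in the plane, and nothing in higher dimensions. All these orders are attained. Our examples have Lipschitz Jacobians only, and we have not determined the exact orders under uniform bounds on higher derivatives.
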